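\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ci}[1]{\textsuperscript{\cite{#1}}}
\newenvironment{pf}{\noindent{\it Proof:} }{\hfill$\Box$\medskip}

\begin{document}
\title{Exponential Random Energy Model with Two Matroid Constraints:
Exact Law of the Ground State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We place $n$ particles on distinct levels of the exponential Random Energy
Model, taken in its Poisson limit. Each level carries two independent labels.
The particles interact through M-convex functions $\Phi$ and $\Psi$ of the
occupation numbers of the two labels; matroid constraints and convex repulsion
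are examples. For every $n$ we prove that the ground state energy satisfies
$U(\Phi,\Psi)+U(0,0)\eqd U(\Phi,0)+U(0,\Psi)$, with independent terms. In
particular, the $n\times n$ assignment problem whose costs are logarithms of
i.i.d.\ exponentials has a ratio of Gamma functions as its Laplace transform.
The ground state energy has variance of order $n$ and is asymptotically
Gaussian, uniformly over all such interactions.
\end{abstract}

\section{Introduction}

Jana\ci{J} studied the Random Energy Model\ci{D} (REM) with double exponential
energies. Its low levels converge, after a shift, to a Poisson process with
exponential intensity, the process underlying Ruelle's\ci{R} formulation of the
REM. That analysis rests on the independence of the energies. In this paper we
show that the exponential environment remains exactly solvable, at zero
temperature, for a large class of systems with correlated energies and
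competing constraints.

We give each Poisson level two independent labels and fill $n$ distinct levels.
To the sum of their energies we add an interaction $\Phi$, depending on the
first labels, and an interaction $\Psi$, depending on the second labels. Both
are assumed M-convex, which is a form of the exchange axiom for matroids. With
one interaction the ground state is found by a greedy algorithm. With two it is
a weighted matroid intersection problem, of which the assignment problem is a
special case. Theorem 2.1 says that, in law, the second problem reduces to the
first:
\[
U(\Phi,\Psi)+U(0,0)\ \eqd\ U(\Phi,0)+U(0,\Psi).
\]
Here $U$ is the ground state energy and the four terms are independent. For
example, if the $X_{ij}$ are independent standard exponentials, then for all
$n\geq1$ and $s>-1$,
\begin{equation}\label{assign}
\E\Big(\min_{\pi}\prod_{i=1}^n X_{i\pi(i)}\Big)^{s}
=\frac{n!\,(1+s)^n\,\Gamma(1+s)^{2n}}{\Gamma(1+n+ns)},
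\end{equation}
the minimum being over permutations. In Section 3 we prove a central limit
theorem for the whole class, with no condition other than $n\to\infty$. In
Section 4 we prove two converses. Under an integrability condition, the
identity forces the environment to be exponential. For constraints given by a
family of $n$-sets of labels, it forces the family to be a matroid.

The closest earlier results concern additive costs with a positive density at
zero. For exponential costs, Aldous\ci{A} proved that the expected optimal
assignment tends to $\pi^2/6$. Parisi's formula $\sum_{k\leq n}k^{-2}$ for this
mean was proved by Linusson and W\"astlund\ci{LW} and by Nair, Prabhakar and
Sharma\ci{NPS}. Rates of product form were introduced by Buck, Chan and
Robbins\ci{BCR}. Hessler and W\"astlund\ci{HW} put a polymatroid on each side
of the graph and computed the expected cost; our constraints are of their kind.
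For the assignment problem, W\"astlund\ci{W} recently gave a recursion for the
moment generating function, and Mordant\ci{Mo} proved the central limit theorem
with uniform costs. For unbounded weights such as ours, first order asymptotics
are due to Mordant and Segers\ci{MS} and to Lifshits and Tadevosian\ci{LT}. We
know of no earlier closed form such as (\ref{assign}), and of no central limit
theorem covering arbitrary pairs of matroids.

The proof uses Murota's\ci{M1} extension of Frank's\ci{F} weight splitting
theorem, followed by a change of variables along a tree of shortest paths. Such
a change of variables was used by Mordant\ci{Mo}. For exponential entries and
multiplicative costs, the polytope of dual solutions also appears in
statistics\ci{De,JGED}, where some of its vertices are known to have Dirichlet
laws. The new step here is to sum over all pairings of the two lists of labels.
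The trees then contribute only a constant factor (Proposition 2.2), and the
remaining integral factorizes.

\section{Ground state energy}

Let $S$ and $T$ be finite sets carrying strictly positive probability vectors
$p$ and $q$. Let $\Pi$ be the Poisson process on $\R\times S\times T$ with
intensity
\[
e^x\,dx\;p_a\,q_b .
\]
A point $(x,a,b)$ of $\Pi$ is a {\em level} of energy $x$ in the {\em cell}
$(a,b)$. Fix $n\geq1$. A {\em state} is a set $I$ of $n$ levels. Its occupation
vectors $m(I)\in\mathbf{Z}_+^S$ and $l(I)\in\mathbf{Z}_+^T$ count how often
each label occurs in $I$.

An {\em interaction} on $S$ is a function $\Phi$ from
$\{m\in\mathbf{Z}_+^S:\sum_a m_a=n\}$ to $\R\cup\{\infty\}$ that is not
identically infinite. Given interactions $\Phi$ on $S$ and $\Psi$ on $T$, put
\[
H(I)=\sum_{(x,a,b)\in I}x+\Phi(m(I))+\Psi(l(I)),\qquad
U(\Phi,\Psi)=\min_I H(I).
\]
A minimizing state uses the lowest levels of each cell, so it is one of
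finitely many candidates. Almost surely, distinct states of finite energy have
distinct energies. Hence the ground state is unique. We denote its occupation
vectors by $M(\Phi,\Psi)$ and $L(\Phi,\Psi)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of
rate one. In each cell the numbers $p_aq_be^x$ form such a sequence. The first
$j$ arrival times have joint density $e^{-t_j}$ on $0<t_1<\cdots<t_j$. So, for
$s>-1$ and $\theta=1+s$,
\begin{equation}\label{A}
A_j(s):=\E(\Gamma_1\cdots\Gamma_j)^s
=\frac{\Gamma(j\theta)}{(j-1)!\,\theta^{j-1}}
=\frac{\Gamma(1+j\theta)}{j!\,\theta^{j}},
\end{equation}
and we set $A_0=1$. Thus $\E e^{sU(0,0)}=A_n(s)$. Summing over the candidates
shows that $\E e^{sU(\Phi,\Psi)}<\infty$ for all $s>-1$.

Write $e_a$ for the unit vectors. The interaction $\Phi$ is
{\em M-convex}\ci{M2} if, whenever $\Phi(m)$ and $\Phi(m')$ are finite and
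$m_a>m'_a$, there is $a'$ with $m_{a'}<m'_{a'}$ and
\[
\Phi(m)+\Phi(m')\geq\Phi(m-e_a+e_{a'})+\Phi(m'+e_a-e_{a'}).
\]
There are two standard examples.
\begin{itemize}
\item $\Phi(m)=\sum_a f_a(m_a)$, where each $f_a$ is convex on an interval of
integers and infinite outside it. This covers $\Phi=0$, external fields,
capacities, prescribed occupation numbers and the repulsion $\sum_a m_a^2$.
\item $\Phi$ is zero on the indicator vectors of the bases of a matroid of rank
$n$ on $S$, and infinite elsewhere.
\end{itemize}
In Sections 2 and 3, $\Phi$ and $\Psi$ are M-convex.

We need two facts from discrete convex analysis. Let $\omega$ be a function on
the $n$-subsets of a finite set, with values in $\R\cup\{\infty\}$ and not
identically infinite. It is a {\em valuated matroid} if, for all $I,J$ of
finite value and all $z\in I\setminus J$, there is $z'\in J\setminus I$ with
\begin{equation}\label{exch}
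\omega(I)+\omega(J)\geq\omega(I-z+z')+\omega(J+z-z').
\end{equation}
This property is preserved on adding a weight $u(I)=\sum_{z\in I}u(z)$. For
valuated matroids $\omega,\omega_1,\omega_2$ and a set $I$ of finite value, the
following hold.
\begin{itemize}
\item[(V1)] $I$ minimizes $\omega$ if and only if
$\omega(I)\leq\omega(I-z+z')$ for all $z\in I$ and $z'\notin I$
(Dress and Wenzel\ci{DW}; see also Murota\ci{M1}).
\item[(V2)] $I$ minimizes $\omega_1+\omega_2$ if and only if there is a real
weight $u$ such that $I$ minimizes both $\omega_1+u$ and $\omega_2-u$
(Murota\ci{M1}).
\end{itemize}
The function $I\mapsto\Phi(m(I))$ satisfies (\ref{exch}). Indeed, let $z$ have
label $a$. If $J\setminus I$ contains a level with label $a$, take it as $z'$.
Otherwise $m_a(I)>m_a(J)$, and the label $a'$ given by M-convexity occurs in
$J\setminus I$.

Consider a state $I=\{(x_i,a_i,b_i):1\leq i\leq n\}$ of finite energy, with
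occupation vectors $m$ and $l$. Put
\begin{equation}\label{phi}
\phi_i(a)=\Phi(m-e_{a_i}+e_a)-\Phi(m),\qquad
\psi_k(b)=\Psi(l-e_{b_k}+e_b)-\Psi(l),
\end{equation}
and
\begin{equation}\label{c}
c_{ik}=\min\{x+\phi_i(a)+\psi_k(b):\ (x,a,b)\mbox{ is a level outside }I\}.
\end{equation}
Each $c_{ik}$ is finite, since $\phi_i(a_i)=\psi_k(b_k)=0$.

\begin{Prop}
The state $I$ minimizes $H$ if and only if there are $u,v\in\R^n$ with
$u_i+v_i=x_i$ for all $i$ and $u_i+v_k\leq c_{ik}$ for all $i,k$.
\end{Prop}

\begin{pf}
Keep only $I$ and the $n$ lowest other levels of each cell. This changes
neither $\min H$ nor the matrix $c$. By (V2), $I$ is a minimizer if and only if
the energy of every level $z$ can be split as $u(z)+v(z)$ so that $I$ minimizes
both $\Phi(m(\cdot))+u$ and $\Psi(l(\cdot))+v$. Let $u_i,v_i$ be the values on
$I$. By (V1), the requirement is that every $z=(x,a,b)$ outside $I$ satisfies
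\[
u(z)\geq\max_i\,(u_i-\phi_i(a)),\qquad v(z)\geq\max_k\,(v_k-\psi_k(b)).
\]
Such numbers with sum $x$ exist if and only if
$u_i+v_k\leq x+\phi_i(a)+\psi_k(b)$ for all $i,k$.
\end{pf}

The next proposition is deterministic. For a real $n\times n$ matrix $c$ and a
permutation $\pi$, define
\begin{align*}
Q(c)&=\{(u,v)\in\R^n\times\R^n:\ u_1=0,\ u_i+v_k\leq c_{ik}
\mbox{ for all }i,k\},\\
D_\pi(c)&=\{(u_i+v_{\pi(i)})_{i\leq n}:\ (u,v)\in Q(c)\}.
\end{align*}
The condition $u_1=0$ does not affect $D_\pi(c)$, because a constant can be
moved from $u$ to $v$. We write $d'u=du_2\cdots du_n$.

\begin{Prop}
For every real matrix $c$ and every $\theta>0$,
\[
\sum_\pi\int_{D_\pi(c)}e^{\theta\sum x_i}\,dx
=(n-1)!\,\theta^{n-1}\int_{Q(c)}e^{\theta(\sum u_i+\sum v_k)}\,d'u\,dv .
\]
\end{Prop}

\begin{pf}
Let $V=\{v:v_k\leq c_{1k}\mbox{ for all }k\}$. Put $u_1(v)=0$ and
$u_i(v)=\min_k(c_{ik}-v_k)$ for $i\geq2$. Then $Q(c)$ is described by
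$v\in V$, $u_1=0$ and $u_i\leq u_i(v)$ for $i\geq2$. After integrating over
$u_2,\dots,u_n$, the right side of the claim becomes
\begin{equation}\label{V}
(n-1)!\int_V e^{\theta(\sum u_i(v)+\sum v_k)}\,dv .
\end{equation}
For a map $f:\{2,\dots,n\}\to\{1,\dots,n\}$, let $V_f$ be the set of $v\in V$
such that, for each $i\geq2$, the minimum defining $u_i(v)$ is attained only at
$k=f(i)$. These sets partition $V$ up to a null set. Call the pair $(f,\pi)$
{\em good} if iteration of $i\mapsto\pi^{-1}(f(i))$ leads from every $i\geq2$
to $1$.

{\bf Step 1.} {\em Each $f$ belongs to exactly $(n-1)!$ good pairs.}

Take $n$ row vertices and $n$ column vertices. Draw an arrow from row $i$ to
column $f(i)$ for $i\geq2$, and from column $\pi(i)$ to row $i$ for all $i$.
The pair is good precisely when there is no directed cycle. Choose
$\pi(2),\dots,\pi(n)$ in turn, avoiding cycles. When $\pi(i)$ is to be chosen,
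$n-i+2$ columns are unused. No arrow enters row $1$ yet, so the path from row
$i$ ends at an unused column. That column is the only choice which closes a
cycle. This leaves $n-i+1$ choices. The last column is $\pi(1)$, and it closes
no cycle since no arrow leaves row $1$. The total is $(n-1)!$.

{\bf Step 2.} {\em For fixed $\pi$, the map
$X(v)=(u_i(v)+v_{\pi(i)})_{i\leq n}$ is, up to null sets, a volume preserving
bijection from $\bigcup\{V_f:(f,\pi)\mbox{ good}\}$ onto $D_\pi(c)$.}

By permuting columns we may take $\pi$ to be the identity. Clearly $X$ maps $V$
into $D_\pi(c)$. Given $x$, let the arc $i\to k$ have length $c_{ik}-x_k$,
loops included. When $v=x-u$, the inequalities defining $Q(c)$ read
\begin{equation}\label{pot}
u_i-u_k\leq c_{ik}-x_k\quad\mbox{for all }i,k.
\end{equation}

Suppose $x=X(v)$ with $v\in V_f$ and $(f,\pi)$ good. By (\ref{pot}), every path
from $i$ to $1$ has length at least $u_i(v)$. The path $i,f(i),f(f(i)),\dots,1$
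has exactly that length. So $u(v)$ is the vector of distances to $1$, and
$v=x-u(v)$ is determined by $x$. This proves injectivity.

Conversely, let $x\in D_\pi(c)$. By (\ref{pot}), no cycle has negative length.
Let $u_i$ be the distance from $i$ to $1$, and put $v=x-u$. Then $u_1=0$ and
(\ref{pot}) holds, with equality on every arc of a shortest path to $1$. Hence
$v\in V$, $u=u(v)$ and $x=X(v)$. The map $X$ is Lipschitz, so it sends null
sets to null sets. Therefore, for almost every $x$, this $v$ lies in some
$V_f$. The shortest paths must then follow $f$, so $(f,\pi)$ is good.

Finally, on such a set $V_f$ we have $x_1=v_1$ and
$x_i=c_{if(i)}+v_i-v_{f(i)}$ for $i\geq2$. Order the indices by the number of
steps needed to reach $1$. The Jacobian matrix is then triangular with unit
diagonal. This proves Step 2.

The sum of the coordinates of $X(v)$ is $\sum u_i(v)+\sum v_k$, whatever $\pi$
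is. So the two steps show that the left side of the claim also equals
(\ref{V}).
\end{pf}

\begin{theorem}
Let $n\geq1$ and let $\Phi,\Psi$ be M-convex. Then
\[
\big(U(\Phi,\Psi)+U(0,0),\ M(\Phi,\Psi),\ L(\Phi,\Psi)\big)
\eqd
\big(U(\Phi,0)+U(0,\Psi),\ M(\Phi,0),\ L(0,\Psi)\big),
\]
where the four ground states are taken in independent copies of $\Pi$. In
particular, $M(\Phi,\Psi)$ and $L(\Phi,\Psi)$ are independent, and for $s>-1$,
\begin{equation}\label{main}
\E e^{sU(\Phi,\Psi)}
=\frac{n!\,(1+s)^n}{\Gamma(1+n+ns)}\;\E e^{sU(\Phi,0)}\;\E e^{sU(0,\Psi)} .
\end{equation}
\end{theorem}

\begin{pf}
Fix $s>-1$ and put $\theta=1+s$. Fix $m,l$ with $\Phi(m)$ and $\Psi(l)$ finite.
Fix lists $a_1,\dots,a_n$ and $b_1,\dots,b_n$ with these occupation vectors,
and define $\phi_i,\psi_k$ by (\ref{phi}). Let $c$ be the random matrix
(\ref{c}), with the minimum now taken over all of $\Pi$. Put
\[
\kappa=e^{s\Phi(m)}\prod_a\frac{p_a^{m_a}}{m_a!},\qquad
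\kappa'=e^{s\Psi(l)}\prod_b\frac{q_b^{l_b}}{l_b!},
\]
\[
Z=\E\big[e^{sU(\Phi,\Psi)};\ M(\Phi,\Psi)=m,\ L(\Phi,\Psi)=l\big].
\]

We write $Z$ as the expectation of a sum over states and apply the multivariate
Mecke formula\ci{LP}. This replaces the sum by $1/n!$ times an integral over
$n$ ordered points, which are added to $\Pi$. The $n!/\prod_a m_a!$ orderings
of the first labels contribute equally, so we may use the fixed list $(a_i)$.
The orderings of the second labels are the lists $(b_{\pi(i)})$, each obtained
from $\prod_b l_b!$ permutations. By Proposition 2.1, the added points
$(x_i,a_i,b_{\pi(i)})$ form a ground state if and only if $x\in D_\pi(c)$.
Hence
\[
Z=\kappa\kappa'\;\E\sum_\pi\int_{D_\pi(c)}e^{\theta\sum x_i}\,dx .
\]

Let $u_1=0$. The event $(u,v)\in Q(c)$ says that no cell $(a,b)$ has a level
below $\max_i(u_i-\phi_i(a))+\max_k(v_k-\psi_k(b))$. Its probability is
$e^{-F(u)G(v)}$, where
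\[
F(u)=\sum_a p_a\max_i e^{u_i-\phi_i(a)},\qquad
G(v)=\sum_b q_b\max_k e^{v_k-\psi_k(b)} .
\]
Proposition 2.2 and Tonelli's theorem now give
\[
Z=\kappa\kappa'\,(n-1)!\,\theta^{n-1}
\int_{u_1=0}\int_{\R^n}e^{\theta(\sum u_i+\sum v_k)}e^{-F(u)G(v)}\,dv\,d'u .
\]
The functions $F$ and $G$ are positive, and they are multiplied by $e^r$ when
$r$ is added to all coordinates. Write $v$ as $(r,\dots,r)$ plus a vector with
first coordinate zero, and use
\begin{equation}\label{gam}
\int_\R e^{n\theta r}e^{-ye^r}\,dr=\Gamma(n\theta)\,y^{-n\theta},\qquad y>0 .
\end{equation}
We obtain
\begin{equation}\label{two}
Z=\kappa\kappa'\,(n-1)!\,\theta^{n-1}\,\Gamma(n\theta)\,J_FJ_G,\qquad
J_F=\int_{u_1=0}e^{\theta\sum u_i}F(u)^{-n\theta}\,d'u ,
\end{equation}
with $J_G$ defined in the same way.

When $\Psi$ is replaced by $0$, the second labels can be ignored. By (V1), the
added points $(x_i,a_i)$ form a ground state if and only if no level with label
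$a$ lies below $\max_i(x_i-\phi_i(a))$, for any $a$. This has probability
$e^{-F(x)}$. So the Mecke formula and (\ref{gam}) give
\[
Z_1:=\E\big[e^{sU(\Phi,0)};\,M(\Phi,0)=m\big]
=\kappa\int_{\R^n}e^{\theta\sum x_i}e^{-F(x)}\,dx
=\kappa\,\Gamma(n\theta)J_F .
\]
Likewise $Z_2:=\E[e^{sU(0,\Psi)};\,L(0,\Psi)=l]=\kappa'\,\Gamma(n\theta)J_G$.
Comparing with (\ref{two}) and (\ref{A}), we get
\[
Z\,A_n(s)=Z_1Z_2 .
\]
This holds for all $m,l$ and all $s>-1$, and $A_n(s)=\E e^{sU(0,0)}$.
Uniqueness of Laplace transforms gives the identity in law. Summing over $m$
and $l$ gives (\ref{main}).
\end{pf}

We now spell out three cases. The first two concern finite matrices.

\begin{theorem}
{\rm(a)} Take two matroids of rank $n$, on $S$ and on $T$, and arbitrary
positive numbers $p_a,q_b$. Let $X_{ab}$ be independent exponentials with rates
$p_aq_b$. Let $P$ be the minimum of $\prod_{a\in B}X_{a\pi(a)}$ over all
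bijections $\pi$ from a base $B$ of the first matroid onto a base of the
second. Let $R$ be the least product, over a base of the first matroid, of
independent exponentials with rates $p_a$. Define $R'$ in the same way from the
second matroid and $q$. Then, with $P$, $(\Gamma_j)$, $R$ and $R'$ independent,
\[
P\;\Gamma_1\Gamma_2\cdots\Gamma_n\ \eqd\ R\,R' .
\]

{\rm(b)} Let $X_{ij}$, $1\leq i,j\leq n$, be independent standard exponentials
and $U_n=\min_\pi\sum_i\log X_{i\pi(i)}$. Then {\rm(\ref{assign})} holds. With
$\gamma$ denoting Euler's constant,
\[
\E U_n=-n\Big(\sum_{k=1}^n\frac1k+\gamma-1\Big),\qquad
\Var\,U_n=\Big(\frac{\pi^2}{3}-1\Big)n-n^2\sum_{k>n}\frac1{k^2}.
\]

{\rm(c)} Give every cell the intensity $e^x\,dx$. Let $U$ be the least total
energy of $n$ levels with prescribed occupation vectors $m$ and $l$. Then for
$s>-1$,
\[
\E e^{sU}=\frac{\prod_aA_{m_a}(s)\,\prod_bA_{l_b}(s)}{A_n(s)} .
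\]
\end{theorem}

\begin{pf}
(a) Multiplying $p$ or $q$ by a constant scales both sides equally, so let both
be probability vectors. Let $\Phi,\Psi$ be the two matroid constraints. No
label can be used twice, so only the lowest level of a cell matters, and it has
the law of $\log X_{ab}$. Thus $U(\Phi,\Psi)$, $U(\Phi,0)$ and $U(0,\Psi)$ have
the laws of $\log P$, $\log R$ and $\log R'$. Apply Theorem 2.1.

(b) In (a) take $|S|=|T|=n$ and all rates equal to one. Then $R$ and $R'$ are
products of $n$ standard exponentials, so $\E P^s=\Gamma(1+s)^{2n}/A_n(s)$.
This is (\ref{assign}). The first two derivatives of its logarithm at $s=0$
give the mean and the variance.

(c) Take $p,q$ uniform. Let $\Phi,\Psi$ be zero at $m,l$ and infinite
elsewhere. By (\ref{A}), $\E e^{sU(\Phi,0)}=|S|^{ns}\prod_aA_{m_a}(s)$, and
similarly for $\Psi$. Multiplying the intensity by $|S||T|$ lowers the ground
state energy by $n\log(|S||T|)$. Now use (\ref{main}).
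\end{pf}

\noindent{\bf Remark 2.1} The model arises from the double exponential REM on
$\{-1,1\}^N$ as follows. Fix $K$. Let the two labels of a configuration be its
first $K$ spins and its next $K$ spins, and minimize $H$ over sets of $n$
distinct configurations. For fixed $x$ and large $N$, a given configuration has
energy at most $x-(N-1)\log2$ with probability $2^{-N}e^x$. As in Proposition
3.1 of Jana\ci{J}, the $n$ lowest levels of each cell, shifted by
$(N-1)\log2$, converge in law to those of $\Pi$ with uniform $p$ and $q$. The
minimum is a continuous function of these levels. So the ground state energy
plus $n(N-1)\log2$ converges in law to $U(\Phi,\Psi)$ as $N\to\infty$.

\section{Fluctuations}

By Theorem 2.1 it is enough to study one interaction. Let $\eta$ be the Poisson
process on $\R\times S$ with intensity $\lambda=e^x\,dx\,p_a$. Write
$U=U(\eta)$ for $U(\Phi,0)$ and $I(\eta)$ for the ground state.

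We use the following standard results\ci{LP} (Chapters 18 and 20 there), valid
for any Poisson process $\eta$ with $\sigma$-finite intensity $\lambda$. Put
$D_zf=f(\eta+z)-f(\eta)$. For square integrable $f$,
\begin{equation}\label{poinc}
\int(\E D_zf)^2\,\lambda(dz)\leq\Var f\leq\E\int(D_zf)^2\,\lambda(dz).
\end{equation}
If the right side is finite for the square integrable functionals $f_1$ and
$f_2$, then
\begin{equation}\label{cov}
\Cov(f_1,f_2)=\int_0^1\E\int D_zf_1(\eta)\,D_zf_2(\eta^\rho)\,
\lambda(dz)\,d\rho .
\end{equation}
Here $\eta=\zeta_0+\zeta_1$ and $\eta^\rho=\zeta_0+\zeta_2$, where
$\zeta_0,\zeta_1,\zeta_2$ are independent Poisson processes with intensities
$\rho\lambda$, $(1-\rho)\lambda$ and $(1-\rho)\lambda$. Normal approximation
through such covariance identities is a known method\ci{C,PSTU}. The work lies
in finding bounds that do not depend on $\Phi$.

For $z=(x,a)$, let $g_z(\eta)=U(\eta)-U(\eta+z)\geq0$ be the gain from adding
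$z$. Let $U_a$ be the minimum of $\sum_Jx+\Phi(m(J)+e_a)$ over sets $J$ of
$n-1$ points of $\eta$, and put $\tau_a=e^{U-U_a}\in[0,\infty)$. Then
\[
g_z(\eta)=(\log\tau_a-x)^+ .
\]
Apart from ties, which are negligible, $z\in I(\eta+z)$ if and only if
$g_z(\eta)>0$.

\begin{Prop}
{\rm(a)} We have $\sum_ap_a\E\tau_a=n$ and
$\E\int g_z^j\,\lambda(dz)=j!\,n$ for $j\geq1$. This part does not need
M-convexity.

{\rm(b)} Adding points to $\eta$ does not increase $g_z$ or $\tau_a$. Moreover,
almost surely $I(\eta)\setminus\{y\}\subset I(\eta-y)$ for all $y\in\eta$.
\end{Prop}

\begin{pf}
(a) By the Mecke formula,
$n=\E|I(\eta)|=\E\lambda\{z:g_z>0\}=\sum_ap_a\E\tau_a$. Substituting $t=e^x$
gives
\begin{equation}\label{gj}
\int g_z^j\,\lambda(dz)=\sum_ap_a\int_0^{\tau_a}\log^j(\tau_a/t)\,dt
=j!\sum_ap_a\tau_a .
\end{equation}

(b) The inequality $g_z(\eta+y)\leq g_z(\eta)$ reads
\[
U(\eta+y)+U(\eta+z)\leq U(\eta+y+z)+U(\eta).
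\]
Let $I$ and $J$ be ground states of $\eta+y+z$ and of $\eta$. If $z\notin I$,
the inequality is clear. If $z\in I$, it follows from (\ref{exch}), since
$I-z+z'\subset\eta+y$ and $J+z-z'\subset\eta+z$. So $g_z$ and $\tau_a$ do not
increase when one point is added. The same holds when a whole process of levels
is added, since only the $n$ lowest points of each label matter. Finally, let
$z\in I(\eta)$ and $z\neq y$. Then $g_z(\eta-y-z)\geq g_z(\eta-z)>0$, so
$z\in I(\eta-y)$.
\end{pf}

\begin{Prop}
We have $(2\log2)\,n\leq\Var\,U\leq2n$. Each $\tau_a$ has finite moments of all
orders.
\end{Prop}

\begin{pf}
The upper bound follows from (\ref{poinc}) and Proposition 3.1(a).

Fix $a$ with $\mu=\E\tau_a>0$, and write $\tau=\tau_a$. Multiplying the
intensity by $r$ shifts all energies by $-\log r$, so it turns $\tau$ into
$\tau/r$ in law. Superpose independent processes with intensities $r\lambda$
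and $r'\lambda$, and consider the event that $\tau$ exceeds one. Proposition
3.1(b) gives
\[
\PP(\tau>r+r')\leq\PP(\tau>r)\,\PP(\tau>r').
\]
This is the ``new better than used'' property of reliability theory\ci{BP}, and
we draw its usual consequence. Put $w(r)=\E(\tau-r)^+$. Integration over $r'$
gives $w\leq-\mu w'$ almost everywhere, so $w(r)\leq\mu e^{-r/\mu}$. Thus
$\tau$ has all moments. Also, if $\tau_0$ is exponential with mean $\mu$, then
\begin{equation}\label{order}
\E\min(\tau,r)\geq\E\min(\tau_0,r)\quad\mbox{for all }r>0.
\end{equation}

Let $h(t)=\E\log^+(\tau/t)$ and $h_0(t)=\E\log^+(\tau_0/t)$. Put
$k(y)=\int_0^y\log(y/t)h_0(t)\,dt$. Then $k(0+)=0$, and
$k'(y)=y^{-1}\int_0^yh_0$ decreases to zero. So $k$ is a mixture of the
functions $\min(y,r)$ with nonnegative weights. By (\ref{order}),
\[
\int_0^\infty hh_0\,dt=\E k(\tau)\geq\E k(\tau_0)=\int_0^\infty h_0^2\,dt .
\]
Now $h_0(t)=\int_1^\infty e^{-ty/\mu}y^{-1}dy$. So the Cauchy--Schwarz
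inequality gives
\[
\int_0^\infty h^2\,dt\geq\int_0^\infty h_0^2\,dt
=\mu\int_1^\infty\!\!\int_1^\infty\frac{dy\,dy'}{yy'(y+y')}=2\mu\log2 .
\]
Multiply by $p_a$ and sum over $a$. The lower bound in (\ref{poinc}) and
Proposition 3.1(a) finish the proof.
\end{pf}

We next bound the effect of one new point on all the gains. Put
\[
\Delta_y(\eta)=\sum_ap_a\big(\tau_a(\eta)-\tau_a(\eta+y)\big).
\]
By (\ref{gj}) and Proposition 3.1(b), this has two other expressions:
\begin{equation}\label{delta}
\Delta_y(\eta)=\int|g_z(\eta)-g_z(\eta+y)|\,\lambda(dz)
=\lambda\{z:\ g_z(\eta)>0=g_z(\eta+y)\}.
\end{equation}

\begin{Prop}
$\displaystyle\E\int\Delta_y(\eta)^2\,\lambda(dy)\leq2n$.
\end{Prop}

\begin{pf}
Use the last expression in (\ref{delta}) and the Mecke formula. The left side
is the expected number of ordered triples $(y,z,z')$ of distinct points of
$\eta$ such that
\[
z\in I(\eta-y-z'),\quad z\notin I(\eta-z'),\quad
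z'\in I(\eta-y-z),\quad z'\notin I(\eta-z).
\]
Write $I=I(\eta)$. By Proposition 3.1(b), neither $z$ nor $z'$ lies in $I$.
Hence $y\in I$, for otherwise $I(\eta-y-z')=I$. By the same proposition, there
are points $y_1,y_2$, determined by $y$ and $\eta$, with
\[
I(\eta-y)=I-y+y_1,\qquad I(\eta-y-y_1)=I-y+y_2 .
\]
If $z'=y_1$, the first condition gives $z=y_2$. If $z'\neq y_1$, then
$I(\eta-y-z')=I(\eta-y)$, so $z=y_1$, and the third condition gives $z'=y_2$.
Thus there are at most two triples for each of the $n$ points $y\in I$.
\end{pf}

\begin{Prop}
Let $W=(U-\E U)/\sqrt n$ and $\sigma^2=\Var\,W$. For all real $\xi$,
\[
\big|\E e^{i\xi W}-e^{-\sigma^2\xi^2/2}\big|
\leq14\,\xi^2n^{-1/4}+|\xi|^3n^{-1/2}.
\]
\end{Prop}

\begin{pf}
Fix $\rho$. Write $g=g_z(\eta)$ and $g'=g_z(\eta^\rho)$, and for $K>0$ put
\[
Y_\rho=\int gg'\,\lambda(dz),\qquad
Y_\rho^K=\int\min(g,K)\min(g',K)\,\lambda(dz).
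\]
The difference of the integrands lies between $0$ and $gg'(g+g')/K$. By
H\"older's inequality and Proposition 3.1(a),
$\E|Y_\rho-Y_\rho^K|\leq12n/K$.

The variable $Y_\rho^K$ is at most $K\sum_ap_a\tau_a$, so it is square
integrable. By (\ref{delta}), adding $y$ to $\zeta_1$ changes it by at most
$K\Delta_y(\eta)$. Adding $y$ to $\zeta_2$ changes it by at most
$K\Delta_y(\eta^\rho)$, and adding $y$ to $\zeta_0$ by at most the sum of the
two. Regard $(\zeta_0,\zeta_1,\zeta_2)$ as one Poisson process. Then
(\ref{poinc}) and Proposition 3.3 give $\Var\,Y_\rho^K\leq8K^2n$. With
$K=n^{1/4}$ we get
\begin{equation}\label{conc}
\E|Y_\rho-\E Y_\rho|\leq\frac{24n}{K}+K\sqrt{8n}\leq27\,n^{3/4}.
\end{equation}

Let $\chi(\xi)=\E e^{i\xi W}$. Apply (\ref{cov}) to $U$ and to the real and
imaginary parts of $e^{i\xi W}$. This gives
\[
\chi'(\xi)=\frac{i}{\sqrt n}\int_0^1\E\Big[e^{i\xi W}
\int\big(1-e^{-i\xi g/\sqrt n}\big)\,g'\,\lambda(dz)\Big]d\rho .
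\]
By (\ref{cov}) we also have $n\sigma^2=\int_0^1\E Y_\rho\,d\rho$. Now use
$|1-e^{-it}-it|\leq t^2/2$, the bound $\E\int g^2g'\,d\lambda\leq6n$, and
(\ref{conc}). We find
\[
|\chi'(\xi)+\sigma^2\xi\chi(\xi)|\leq27|\xi|n^{-1/4}+3\xi^2n^{-1/2}.
\]
The claim follows, since
\[
\chi(\xi)-e^{-\sigma^2\xi^2/2}
=\int_0^\xi e^{-\sigma^2(\xi^2-r^2)/2}
\big(\chi'(r)+\sigma^2r\chi(r)\big)\,dr .
\]
\end{pf}

We return to two interactions.

\begin{theorem}
For every $n$ and all M-convex $\Phi,\Psi$,
\[
(4\log2-2)\,n\leq\Var\,U(\Phi,\Psi)\leq2n .
\]
Moreover, there are numbers $\epsilon_n\to0$, not depending on
$S,T,p,q,\Phi,\Psi$, such that
\[
\sup_{t\in\R}\left|\PP\left(
\frac{U(\Phi,\Psi)-\E U(\Phi,\Psi)}{\sqrt{\Var\,U(\Phi,\Psi)}}\leq t\right)
-\int_{-\infty}^t\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy\right|\leq\epsilon_n .
\]
\end{theorem}

\begin{pf}
For the upper bound, regard $\Phi+\Psi$ as one interaction on $S\times T$, and
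use (\ref{poinc}) with Proposition 3.1(a). By Theorem 2.1,
\[
\Var\,U(\Phi,\Psi)=\Var\,U(\Phi,0)+\Var\,U(0,\Psi)-\Var\,U(0,0).
\]
So Proposition 3.2 gives the lower bound.

If the last assertion were false, there would be a sequence of models with
$n\to\infty$ along which the supremum stays bounded away from zero. Pass to a
subsequence along which the three variances on the right, divided by $n$,
converge to $\sigma_1^2,\sigma_2^2,\sigma_0^2$. By Theorem 2.1 and Proposition
3.4, the characteristic function of $(U(\Phi,\Psi)-\E U(\Phi,\Psi))/\sqrt n$
converges to
\[
e^{-(\sigma_1^2+\sigma_2^2-\sigma_0^2)\xi^2/2}.
\]
The number $\sigma_1^2+\sigma_2^2-\sigma_0^2$ is the limit of
$n^{-1}\Var\,U(\Phi,\Psi)$, and is at least $4\log2-2>0$. So the standardized
variable converges to the standard Gaussian. Since this limit is continuous,
the distribution functions converge uniformly, a contradiction.
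\end{pf}

\section{The role of the assumptions}

Taking expectations in Theorem 2.1 gives
\begin{equation}\label{mean}
\E U(\Phi,\Psi)+\E U(0,0)=\E U(\Phi,0)+\E U(0,\Psi).
\end{equation}
Already this weaker identity singles out the exponential environment and the
matroid constraints.

\begin{theorem}
Let $\vartheta:(0,\infty)\to\R$ be nondecreasing and not constant, with
$\int_0^\infty|\vartheta(t)|e^{-rt}dt<\infty$ for all $r>0$. Replace the energy
$x$ of every level by $\vartheta(e^x)$. Suppose {\rm(\ref{mean})} holds for
$n=1$, for all $S,T,p,q$ and all M-convex $\Phi,\Psi$. Then
$\vartheta(t)=c_0+c_1\log t$ with $c_1>0$. That is, the new levels again have
an exponential intensity.
\end{theorem}

\begin{pf}
For $n=1$ every interaction is M-convex. Let $\Phi$ permit, at zero cost, only
one label, of probability $r$. Let $\Psi$ do the same for a label of
probability $r'$. With $f(r)=r\int_0^\infty\vartheta(t)e^{-rt}dt$, the identity
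(\ref{mean}) reads
\[
f(rr')+f(1)=f(r)+f(r'),\qquad 0<r,r'<1 .
\]
Since $f$ is continuous, $f(r)=f(1)-c_1\log r$ on $(0,1]$ for some $c_1$. The
function $f(1)+c_1\gamma+c_1\log t$ has the same transform. By uniqueness of
Laplace transforms it equals $\vartheta$ almost everywhere, and by monotonicity
everywhere. As $\vartheta$ is nondecreasing and not constant, $c_1>0$.
\end{pf}

\begin{theorem}
Let $\mathcal B$ be a nonempty family of $n$-subsets of $S$. Let $\Phi$ be zero
on their indicator vectors and infinite elsewhere. Let $T=\{1,\dots,n\}$ with
$q$ uniform, and let $\Psi$ be zero at $(1,\dots,1)$ and infinite elsewhere.
Then {\rm(\ref{mean})} holds for every $p$ if and only if $\mathcal B$ is the
family of bases of a matroid.
\end{theorem}

\begin{pf}
Sufficiency is part of Theorem 2.1. Suppose that (\ref{mean}) holds for every
$p$. Let $Y_{aj}$, for $a\in S$ and $j\in T$, be logarithms of independent
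standard exponentials. For $B\in\mathcal B$ put
\[
C_B=\min_{\pi}\sum_{a\in B}Y_{a\pi(a)},\qquad C'_B=\sum_{a\in B}Y_{a1},
\]
the minimum being over bijections $\pi:B\to T$. Put $h_a=-\log p_a$ and
$h(B)=\sum_{a\in B}h_a$. Then (\ref{mean}) implies that
\begin{equation}\label{diff}
\E\min_B\big(C_B+h(B)\big)-\E\min_B\big(C'_B+h(B)\big)
\end{equation}
does not depend on $p$. Adding a constant to all $h_a$ leaves (\ref{diff})
unchanged. So it is constant over all $h\in\R^S$.

By a theorem of Gelfand, Goresky, MacPherson and Serganova\ci{GGMS},
$\mathcal B$ is the family of bases of a matroid if and only if every edge of
the convex hull of its indicator vectors is parallel to some $e_a-e_{a'}$.
Suppose this fails. Then some edge joins $B_1$ and $B_2$ with
$r=|B_1\setminus B_2|\geq2$. Choose $h^0$ with $h^0(B_1)=h^0(B_2)=0$ and
$h^0(B)>0$ for all other $B\in\mathcal B$. Fix $a\in B_1\setminus B_2$, put
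$h=th^0+ye_a$ in (\ref{diff}), and let $t\to\infty$. By dominated convergence,
\[
\E\min(C_{B_1}+y,\,C_{B_2})-\E\min(C'_{B_1}+y,\,C'_{B_2})
\]
does not depend on $y$. Differentiation in $y$ shows that $C_{B_1}-C_{B_2}$ and
$C'_{B_1}-C'_{B_2}$ have the same law. The latter has variance $2r\pi^2/6$. Let
$\mathcal F$ be generated by the rows of $Y$ indexed by $B_1\cap B_2$. Given
$\mathcal F$, the variables $C_{B_1}$ and $C_{B_2}$ are independent and
identically distributed. Therefore
\begin{equation}\label{ES}
\E\,\Var(C_{B_1}\mid\mathcal F)=r\pi^2/6 .
\end{equation}

Given all rows but one row $a\in B_1$, the variable $C_{B_1}$ has the form
$\min_j(Y_{aj}+d_j)$ with constants $d_j$. This is the logarithm of an
exponential variable, so it has variance $\pi^2/6$. Hence (\ref{ES}) is the
case of equality in the Efron--Stein inequality\ci{ES} for the $r$ rows in
$B_1\setminus B_2$. By the Hoeffding decomposition, given $\mathcal F$, the
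variable $C_{B_1}$ is then almost surely a sum of functions of single rows. So
its mixed second difference in any two of these rows vanishes almost surely.
Since $C_{B_1}$ is continuous and $Y$ has a positive density, it vanishes
everywhere.

Now let each of two such rows be either $0$ or $(-1,0,\dots,0)$, with all other
rows zero. The four values of $C_{B_1}$ are $0,-1,-1,-1$. The mixed difference
is not zero, a contradiction.
\end{pf}

\noindent{\bf Remark 4.1} All our results concern ground states with two
independent labels. We make no claim about positive temperature, dependent
labels, or three or more interactions.

\end{document}
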